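# LAWS OF THE ITERATED LOGARITHM FOR QUANTILE PROCESSES WITH ARBITRARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

The Einmahl–Mason law of the iterated logarithm for the weighted, truncated uniform quantile process is extended to all positive weight functions. We compute the almost sure upper limit of the norm and find a necessary and sufficient condition for relative compactness. For weights bounded below by a positive multiple of $(s(1-s))^{1/2}$, we show that the set of limit points is either the weighted Finkelstein set or empty, and we decide which. The main tool is a series test giving the exact upper limit of the weighted supremum for any sequence of weights, with no regularity in $s$ or in the sample size.

*AMS subject classifications.* 62G30, 60F15, 60F17.
*Key words and phrases.* Quantile process, order statistics, functional law of the iterated logarithm, series test, cluster set.

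## 1. Introduction and statements of results

Consider independent random variables $U_1,U_2,\dots$, uniform on $(0,1)$. The first $n$ of them have empirical distribution function $G_n$, order statistics $U_{1,n}\le\dots\le U_{n,n}$ and quantile function $U_n(s)=U_{\lceil ns\rceil,n}$. For $n\ge2$ and $0<s<1$ put
$$\alpha_n(s)=n^{1/2}\{G_n(s)-s\},\qquad \beta_n(s)=n^{1/2}\{U_n(s)-s\}.$$
Write $\bar s=s\wedge(1-s)$ and $l_n=\log\log(n\vee3)$. The truncated process $\tilde\beta_n$ equals $\beta_n$ where $\bar s\ge1/(n+1)$ and vanishes elsewhere.

Let $B$ be the space of bounded functions on $(0,1)$, with supremum norm $\|\cdot\|$. Let $F$ consist of the absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$. By a *weight* we mean any function $q:(0,1)\to(0,\infty]$, with the convention $a/\infty=0$. Set
$$X_n=\tilde\beta_n/\big((2l_n)^{1/2}q\big),\qquad F_q=\{f/q:f\in F\}.$$

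Theorem 1 of Einmahl and Mason (EM) (1988) treats nondecreasing $q$ for which
$$\rho=\lim_{s\downarrow0}\,(s\log\log(1/s))^{1/2}/q(s)\tag{1.1}$$
exists in $[0,\infty]$. It states that with probability 1 (wp 1), $\limsup\|X_n\|$ is the larger of $2^{-1/2}\rho$ and $\sup_s(s(1-s))^{1/2}/q(s)$. It also states that $\{X_n\}$ is relatively compact precisely when $\rho=0$, the limit set then being $F_q$.

Our aim is to remove all assumptions on $q$. The answer takes a different form: even for monotone $q$, neither the upper nor the lower limit in (1.1) can play the role of $\rho$. Examples and a discussion of earlier work follow the statements, and Section 2 contains the proofs.

For a weight $q$ and $k\ge1$ let
$$g(s)=\frac{q(s)}{(s(1-s))^{1/2}},\qquad I_k=\{s:2^{-k-1}<\bar s\le2^{-k}\},\qquad g_k=\inf_{s\in I_k}g(s).$$
With $\inf\emptyset=\infty$, define
$$\sigma=\sup_{0<s<1}\frac1{g(s)},\qquad \kappa=\inf\Big\{\lambda>0:\sum_{k\ge2}\exp\big(-\lambda g_k(2\log k)^{1/2}\big)<\infty\Big\}.\tag{1.2}$$
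Here $\sigma$ is the contribution of the fixed quantiles, and $\kappa$ is that of the extreme order statistics.

**THEOREM 1.** *Let $q$ be any weight.*

(I) *Wp 1,*
$$\limsup_{n\to\infty}\|X_n\|=\sigma\vee\kappa.\tag{1.3}$$

(II) *If $\sigma<\infty$ and $g_k\to\infty$, then wp 1,*
$$\limsup_{n\to\infty}\ \inf_{h\in F_q}\|X_n-h\|=\kappa.\tag{1.4}$$

(III) *If*
$$\sigma<\infty,\qquad g_k\to\infty\qquad\text{and}\qquad\kappa=0,\tag{1.5}$$
*then wp 1 $\{X_n\}$ is relatively compact in $B$ and its set of limit points is $F_q$. If (1.5) fails, then wp 1 $\{X_n\}$ is not a relatively compact subset of $B$.*

The limit points can be found even when the sequence is not relatively compact, or not bounded. We assume $\sigma<\infty$, which by the uniform boundedness principle is equivalent to $F_q\subset B$. Let
$$A_M(i)=\#\{k\le i:g_k\le M\}.$$

**THEOREM 2.** *Let $q$ be a weight with $\sigma<\infty$. If*
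$$\liminf_{i\to\infty}\frac{\log(1+A_M(i))}{\log i}=0\qquad\text{for every }M<\infty,\tag{1.6}$$
*then wp 1 the set of limit points of $\{X_n\}$ in $B$ is $F_q$. Otherwise this set is empty wp 1. Condition (1.6) holds in particular if $g_k\to\infty$ or if $\kappa<\infty$.*

Formula (1.3) comes from a result in which the weight may change freely with $n$. For $n\ge2$ and $0<s<1$ put $t=t_n(s)=1\vee n\bar s$, so that $1\le t\le n/2$. Define
$$H(t,x)=x-t\log(1+x/t),\qquad \Lambda_{n,s}(x)=\frac{H(t,x)}{1-t/n},$$
with $\Lambda_{n,s}(\infty)=\infty$. Divide the pairs $(n,s)$ into the *cells*
$$C_{ij}=\{(n,s):2^i\le n<2^{i+1},\ 2^j\le t_n(s)<2^{j+1}\},\qquad0\le j<i.$$

**THEOREM 3.** *Let $w_2,w_3,\dots$ be any weights, and set*
$$z_{ij}(\lambda)=\inf_{(n,s)\in C_{ij}}\Lambda_{n,s}\big(\lambda n^{1/2}w_n(s)\big).$$
*Then wp 1,*
$$\limsup_{n\to\infty}\sup_{0<s<1}\frac{|\beta_n(s)|}{w_n(s)}=\inf\Big\{\lambda>0:\sum_{0\le j<i}e^{-z_{ij}(\lambda)}<\infty\Big\}.\tag{1.7}$$

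Since $w_n$ may take the value $\infty$, (1.7) covers arbitrary norming constants, ranges of $s$ and subsequences of sample sizes. Here is an application to the standardized process.

**COROLLARY 1.** *Let $\mathcal N$ be any infinite set of integers $n\ge2$. Let $\Gamma_n$ be the number of $i$ such that $2^i\le n$ and $[2^i,2^{i+1})$ meets $\mathcal N$. Put $b_n=(2l_n)^{1/2}\vee\log\Gamma_n$. Then wp 1,*
$$\limsup_{n\to\infty,\ n\in\mathcal N}\ \sup_{0<s<1}\frac{|\tilde\beta_n(s)|}{b_n(s(1-s))^{1/2}}=1.$$

REMARK 1. If $q$ is nondecreasing and the limit (1.1) exists, then $g_k/(\log k)^{1/2}\to1/\rho$, so that $\kappa=2^{-1/2}\rho$. Thus Theorem 1 contains Theorem 1 of EM. Our results also add to theirs under their own hypotheses. For $0<\rho<\infty$, where they show that compactness fails, the limit set is still $F_q$, and the distance from $X_n$ to $F_q$ has upper limit exactly $2^{-1/2}\rho$.

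REMARK 2. Fix $0<b<3/4$. For $m\ge m_0$, with $m_0$ large, let $k_m=\lfloor\exp((\log m)^{3/2})\rfloor$, $s_m=2^{-k_m}$ and
$$q(s)=(\log m)^bs_m^{1/2},\qquad s_{m+1}<s\le s_m.$$
Take $q$ constant on $[s_{m_0},1)$. This weight is nondecreasing, and the ratio in (1.1) has lower limit $0$ and upper limit $\infty$. For $k_m\le k<k_{m+1}$ we have $g_k\sim(\log m)^b2^{(k-k_m)/2}$. Hence $\sigma<\infty$, $g_k\to\infty$, and these $k$ contribute
$$\exp\big(-(1+o(1))\,2^{1/2}\lambda(\log m)^{b+3/4}\big)$$
to the series in (1.2). Consequently $\kappa$ is $\infty$, $2^{-1/2}$ or $0$ according as $b<1/4$, $b=1/4$ or $b>1/4$.

For $1/4<b<1/2$ the compact law therefore holds, although
$$\int_0^{1/4}\frac{ds}{q^2(s)\log\log(1/s)}=\infty\qquad\text{and}\qquad\int_0^{1/4}e^{-cq^2(s)/s}\,\frac{ds}s=\infty\quad\text{for all }c>0.$$
So the compact law for $\tilde\beta_n$ requires neither the condition of James (1975) for $\alpha_n$ nor the Chibisov–O'Reilly condition. For the latter, see Csörgő, Csörgő, Horváth and Mason (1986).

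REMARK 3. The closest earlier result that we know of is Theorem 1 of EM, which had been announced by Shorack (1982). The upper limits in Theorems 2 and 3 of EM are all of the form (1.7). Their predecessors include Kiefer (1972), Wellner (1978) and Csörgő and Révész (1978). Later functional laws, such as those of Deheuvels and Mason (1990), Deheuvels (1997) and Varron (2012), concern unweighted tail and local quantile processes. The almost sure behavior of the weighted *empirical* process under general norming was described by Einmahl (1992). There the tail behavior is governed by observations unusually close to an endpoint, whereas $\kappa$ arises from unusually long gaps at an endpoint.

Several of the ideas used below have precedents. Iterated logarithm laws along arbitrary sequences were studied by Qualls (1977) and Weber (1990). For cluster sets of normed sums in Banach spaces, which can be empty, see Goodman, Kuelbs and Zinn (1981) and Alexander (1989). The martingale argument in Inequality 1 is of the kind used by James (1975) and Shorack and Wellner (1986). Blocking in both sample size and quantile level appears in the upper bounds of Howard and Ramdas (2022).

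## 2. Proofs of the theorems

The published results that we need are listed first. Write $S_n(y)=nG_n(y)$, let $\Phi$ be the standard normal distribution function, and put
$$D(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$
For a bounded rectangle $R$ in the plane let $Z(R)=\#\{m:(m,U_m)\in R\}$.

FACT 1 [Finkelstein (1971), Kiefer (1970)]. *Wp 1, $\{\alpha_n/(2l_n)^{1/2}\}$ is relatively compact in $B$ with limit set $F$, and $\|\alpha_n+\beta_n\|=O(n^{-1/4}\log n)$. Hence the first assertion also holds for $\beta_n$.*

FACT 2 [Komlós, Major and Tusnády (1975)]. *The $U_m$ can be constructed together with a Brownian sheet $W$ so that, with $K(s,n)=W(s,n)-sW(1,n)$, wp 1,*
$$\|n^{1/2}\alpha_n-K(\cdot,n)\|=O((\log n)^2).$$

FACT 3 [Zubkov and Serov (2013)]. *If $Z$ is binomial $(N,b)$ and $k$ is an integer with $0\le k<Nb$, then*
$$P(Z\le k)\ge\Phi\big(-(2ND(k/N,b))^{1/2}\big).$$

FACT 4 [Lehmann (1966)]. *Negative quadrant dependence is preserved under sums of independent pairs. Since indicators of disjoint events have this property, for disjoint $R$ and $R'$,*
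$$P(Z(R)\le k,\ Z(R')\le k')\le P(Z(R)\le k)\,P(Z(R')\le k').$$

FACT 5 [Kochen and Stone (1964)]. *If $\sum P(E_a)=\infty$ and $P(E_a\cap E_b)\le cP(E_a)P(E_b)$ for $a\ne b$, then infinitely many $E_a$ occur with probability at least $1/c$.*

We shall pass from quantiles to counts by means of
$$S_n(y)<1\vee ns\ \Longrightarrow\ U_n(s)>y\ \Longrightarrow\ S_n(y)\le ns.\tag{2.1}$$
Replacing each $U_m$ by $1-U_m$ interchanges the two halves of $(0,1)$ and turns $U_n(s)$ into its right-continuous version $U_{\lfloor ns\rfloor+1,n}$. Both versions satisfy (2.1), and our arguments apply equally to both. This justifies the appeals to symmetry below.

Theorem 3 is proved first. It is followed by part (I) of Theorem 1, Theorem 2, the rest of Theorem 1 and the corollary.

### Proof of Theorem 3

We need two lemmas and a maximal inequality. Set $H(0,x)=x$.

**LEMMA 1.** *Let $t,t'\ge0$ and $x,x'>0$.*

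(i) *We have $x^2/(2(t+x))\le H(t,x)\le x\wedge(x^2/(2t))$. In particular, $H(t,x)\le z$ implies $x\le2z+(2zt)^{1/2}$. Also, $cH(t,x)\le H(t,cx)\le c^2H(t,x)$ for $c\ge1$.*

(ii) *For each $\varepsilon>0$ there is a $\delta>0$ such that $|H(t',x')/H(t,x)-1|\le\varepsilon$ whenever $|x'-x|\le\delta x$ and $|t'-t|\le\delta(t+x)$.*

(iii) *Let $0<b<1$ and $\mu=Nb$. If $x\le\mu$, then*
$$\frac{H(\mu-x,x)}{1-(\mu-x)/N}\le ND(b-x/N,b)\le\frac{H(\mu-x,x)}{1-b}.$$
*If $x\le N-\mu$, then $ND(b+x/N,b)\ge H(\mu,x)/(1-b)$.*

PROOF. We have
$$H(t,x)=x^2\int_0^1\frac{v\,dv}{t+xv}=\frac{x^2}{t+x}\,\chi\Big(\frac t{t+x}\Big),\qquad\chi(p)=\int_0^1\frac{v\,dv}{p+(1-p)v}.$$
The first expression gives (i). The second gives (ii), because $\chi$ is continuous and positive on $[0,1]$.

For (iii), use $D(a,b)=\int_a^b(p-a)\,dp/(p(1-p))$ and bound $1-p$ by its values at the endpoints. This yields the first assertion. It also yields
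$$(1-b)ND(b+x/N,b)\ge\int_0^x\frac{x-v}{\mu+v}\,dv\ge\int_0^x\frac{v}{\mu+v}\,dv=H(\mu,x).\qquad\square$$

**INEQUALITY 1.** *For each $0<\varepsilon\le1$ there is a $C<\infty$ such that, for all $0\le j<i$ and $0\le z\le i$,*
$$P\Big(\sup_{(n,s)\in C_{ij}}\Lambda_{n,s}\big(n|U_n(s)-s|\big)>(1+\varepsilon)z\Big)\le Ce^{-z}.$$

PROOF. The process $\xi_n(y)=(S_n(y)-ny)/(1-y)$ is a martingale in $n$ and also in $y$. For real $\theta$ and $b<1$, $\sup_{y\le b}e^{\theta\xi_n(y)}$ is therefore a submartingale in $n$. By Doob's $L^2$ inequality its mean is at most $4Ee^{\theta\xi_n(b)}$. Applying Doob's maximal inequality in $n$ and optimizing over $\theta$, we get for $0\le a\le b$,
$$P\Big(\max_{n\le N}\sup_{a\le y\le b}\pm(S_n(y)-ny)\ge x\Big)\le4e^{-ND(b\pm x'/N,\,b)},\qquad x'=x\,\frac{1-b}{1-a},\tag{2.2}$$
provided $0<b\pm x'/N<1$.

By symmetry we consider only $s\le1/2$, and we may assume $z>0$. Let $\delta>0$ be small, depending only on $\varepsilon$. Split the cell into $O(\delta^{-2})$ pieces, on each of which $n$ and $t$ vary by a factor of at most $1+\delta$. Fix a piece, and let $N$ and $T\le N/2$ be the suprema of $n$ and $t$ on it. Define $x$ by
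$$H(T,x)/(1-T/N)=(1+\varepsilon/2)z.$$
Since $z\le i$, bounded values of $i$ can be absorbed into $C$. By Lemma 1(i) we may thus assume $x/N\le\delta$ and $2^{-i}\le\delta$. Then $s=T/N+O(\delta)$ on the piece.

For small $\delta$, Lemma 1(ii) gives $\Lambda_{n,s}(x)\le(1+\varepsilon)z$ on the piece. It is therefore enough to bound the probability that $n|U_n(s)-s|>x$ somewhere on it.

Suppose that $U_n(s)>y:=s+x/n$. Then $S_n(y)-ny\le-x$ by (2.1). All such $y$ lie in an interval $[a,b]$ with $b=(1+\delta)(T+x)/N$ and $b-a=O(\delta)$. In (2.2) we have
$$x'=(1+O(\delta))x,\qquad0<Nb-x'=T+O(\delta)(T+x).$$
By Lemma 1(ii) and (iii), $ND(b-x'/N,b)\ge z$ if $\delta$ is small.

Suppose instead that $U_n(s)<y:=s-x/n$. Then $y>0$ and $S_n(y)-ny\ge x$. Now we may take $b=(1+\delta)T/N$, again with $b-a=O(\delta)$. The same lemma gives
$$ND(b+x'/N,b)\ge H(Nb,x')/(1-b)\ge z.$$
Each piece thus contributes at most $8e^{-z}$. $\square$

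The next lemma shows that a large quantile can be produced by a shortage of points in a rectangle lying away from both axes.

**LEMMA 2.** *For each $0<\varepsilon<1/2$ there is a $\zeta_0$ with the following property. Let $(n,s)\in C_{ij}$, $s\le1/2$ and $\zeta_0\le\zeta\le i$. Define $x$, $y$ and $R$ by*
$$\Lambda_{n,s}(x)=(1-2\varepsilon)\zeta,\qquad y=(t+x)/n,\qquad R=(n/\zeta^2,n]\times(y/\zeta^2,y].$$
*Then $t\le ny\le5\zeta t$, and for some integer $k$ the event $A=\{Z(R)\le k\}$ satisfies*
$$P(A)\ge e^{-(1-\varepsilon)\zeta},\qquad P\big(n(U_n(s)-s)>x\mid A\big)\ge3/4.\tag{2.3}$$

PROOF. All $o$-terms refer to $\zeta\to\infty$ and are uniform in the other variables. Put $L=\zeta^2$ and $\mu=ny=t+x$. By Lemma 1(i),
$$((1-2\varepsilon)\zeta t)^{1/2}\le x\le2\zeta+(2\zeta t)^{1/2}.$$
Hence $\mu\le5\zeta t$ and, since $\zeta\le i$,
$$\mu/L=o(t),\qquad t^{1/2}=o(x),\qquad x=o(n).\tag{2.4}$$
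In particular, we may assume $y\le2/3$.

Let $n_0=\lfloor n/L\rfloor$, $n'=n-n_0$ and $y'=y-y/L$. Then $Z=Z(R)$ is binomial $(n',y')$. Given $Z$, the difference $S_n(y)-Z$ is the sum of independent binomial $(n_0,y)$ and binomial $(n'-Z,p)$ variables, where
$$p=\frac{y/L}{1-y'}\le\frac{3y}L\le\frac2L.$$
It follows that
$$E(S_n(y)\mid Z)=\mu-(1-p)(EZ-Z),\qquad\operatorname{Var}(S_n(y)\mid Z)\le4\mu/L.$$
Choose
$$r=4(\mu/L)^{1/2},\qquad d=\frac{x+r}{1-p},\qquad k=\lfloor EZ-d\rfloor.$$
On $A$ the conditional mean is at most $t-r$, so Chebyshev's inequality gives $P(S_n(y)<t\mid Z)\ge3/4$ there. By (2.1), $S_n(y)<t$ implies $U_n(s)>y\ge s+x/n$. This gives the second part of (2.3).

By (2.4), $r=o(t^{1/2})$ and $px\le2\mu/L=o(t)$. Thus $d\sim x$ and $d-x=o(t)$. Also $0\le\mu-EZ\le2\mu/L=o(t)$. Therefore $EZ-d=t+o(t)>0$, and
$$k\ge0,\qquad k=t+o(t+x),\qquad EZ-k\sim x,\qquad y'=t/n+o(1).$$
Lemma 1(ii) and (iii) now show that
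$$n'D(k/n',y')\le\frac{H(k,EZ-k)}{1-y'}=(1+o(1))(1-2\varepsilon)\zeta.$$
The first part of (2.3) follows from Fact 3. $\square$

*The upper bound in (1.7).* Suppose that the series converges at $\lambda$. It still converges when $z_{ij}(\lambda)$ is replaced by $z_{ij}(\lambda)\wedge i$. By Inequality 1, the Borel–Cantelli lemma and Lemma 1(i), wp 1 for all large $n$ and all $s$,
$$\Lambda_{n,s}\big(n^{1/2}|\beta_n(s)|\big)\le(1+\varepsilon)\Lambda_{n,s}\big(\lambda n^{1/2}w_n(s)\big)\le\Lambda_{n,s}\big((1+\varepsilon)\lambda n^{1/2}w_n(s)\big).$$
As $\Lambda_{n,s}$ is strictly increasing and $\varepsilon$ is arbitrary, the left side of (1.7) is at most $\lambda$.

*The lower bound in (1.7).* Suppose that the series diverges at $\lambda$, and fix $0<\varepsilon<1/2$. Enumerate the indices $a=(i,j)$, let $\Sigma_a$ be the partial sum of the series up to and including $a$, and put
$$\zeta_a=z_a(\lambda)+1+\log(1+\Sigma_a).$$
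Then $\zeta_a\to\infty$, and $\sum e^{-\zeta_a}=\infty$ by the Abel–Dini theorem. Divergence persists if we retain only the indices with $\zeta_0\vee20\le\zeta_a\le i$. For each of these choose $(n_a,s_a)\in C_a$ with
$$\Lambda_{n_a,s_a}\big(\lambda n_a^{1/2}w_{n_a}(s_a)\big)\le\zeta_a.$$
Passing to a divergent subseries and using symmetry, we may assume that all $s_a\le1/2$. Let $t_a,x_a,y_a,R_a,A_a$ be the objects of Lemma 2. By Lemma 1(i),
$$x_a\ge(1-2\varepsilon)\lambda n_a^{1/2}w_{n_a}(s_a).\tag{2.5}$$

We next thin the indices so that the rectangles become disjoint. Write $|a-b|$ for the $\ell^1$ distance in $\mathbb Z^2$. Go through the indices in order of nondecreasing $\zeta$, and keep $b$ unless some previously kept $a$ satisfies $|a-b|\le12\log\zeta_b$. If $b$ is rejected because of $a$, then
$$e^{-\zeta_b}\le e^{-(1-\varepsilon)\zeta_a}\exp\big(-\varepsilon e^{|a-b|/12}\big).$$
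The sum of the last factor over $b\in\mathbb Z^2$ is a finite constant. Hence
$$\sum_{a\text{ kept}}e^{-(1-\varepsilon)\zeta_a}=\infty.\tag{2.6}$$

Suppose that $a$ is kept before $b$ and that $R_a$ meets $R_b$. Then both $n_a/n_b$ and $y_a/y_b$ lie in $[\zeta_b^{-2},\zeta_b^2]$. Since $t\le ny\le5\zeta t$ for each index, $t_a/t_b$ lies in $[(5\zeta_b^5)^{-1},5\zeta_b^5]$. This gives
$$|a-b|\le7\,\frac{\log\zeta_b}{\log2}+5\le12\log\zeta_b,$$
so $b$ is not kept. The kept rectangles are therefore disjoint.

For kept $a$ let $E_a=A_a\cap\{n_a(U_{n_a}(s_a)-s_a)>x_a\}$. By (2.3) and (2.6), $\sum P(E_a)=\infty$. By Fact 4 and (2.3), for $a\neq b$,
$$P(E_a\cap E_b)\le P(A_a)P(A_b)\le\tfrac{16}9P(E_a)P(E_b).$$
Fact 5 and (2.5) show that the left side of (1.7) is at least $(1-2\varepsilon)\lambda$ with positive probability.

Each supremum in (1.7) is a lower semicontinuous, hence measurable, symmetric function of $U_1,\dots,U_n$. By the Hewitt–Savage law the probability is therefore 1. Letting $\varepsilon\downarrow0$ proves Theorem 3. $\square$

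### Proof of Theorem 1, part (I)

Put
$$\Psi(t,y)=H(t,yt^{1/2})=\int_0^y\frac{v\,dv}{1+vt^{-1/2}}.$$
This function increases in both arguments, and
$$\Psi(1,y)\sim y\quad(y\to\infty),\qquad\Psi(t,y)\ge\frac{y^2}{2(1+yt^{-1/2})}.\tag{2.7}$$

**LEMMA 3.** *Let $(n,s)\in C_{ij}$ and $\bar s\ge1/(n+1)$. Then $s\in I_k$ for some $k$ with $|k-(i-j)|\le1$. If $0<\theta<1$ and $i\ge i_0(\theta)$, then for all $y>0$,*
$$\Lambda_{n,s}\big(y(ns(1-s))^{1/2}\big)\ge\Psi(2^j,\theta y).$$

PROOF. Either $\bar s=t/n$, or $t=1$ and $1/(n+1)\le\bar s<1/n$. This gives the first assertion, and it shows that $ns(1-s)\ge\theta^2t(1-t/n)$ for large $i$. By Lemma 1(i), $H(t,cx)\ge c^2H(t,x)$ for $c\le1$. Apply this with $c=(1-t/n)^{1/2}$ and $x=\theta yt^{1/2}$. $\square$

We use Theorem 3 with $w_n(s)=(2l_n)^{1/2}q(s)$ for $\bar s\ge1/(n+1)$, and $w_n(s)=\infty$ otherwise. Note that $l_n\sim\log i$ on $C_{ij}$.

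*The lower bound.* If $\lambda<\sigma$, fix $s$ with $\lambda g(s)<1$. For large $i$, Lemma 1(i) shows that the cell containing $(2^i,s)$ has
$$z_{ij}(\lambda)\le\lambda^2g^2(s)\,l_{2^i}\le\log i.$$
So the series in (1.7) diverges. In particular, (1.3) holds when $\sigma=\infty$.

Now let $\sigma<\infty$ and $\lambda<\lambda_1<\kappa$. For each $k$ with $g_k<\infty$, choose $s\in I_k$ with $g(s)\le(1+1/k)g_k$, and let $n=\lfloor1/\bar s\rfloor$. Then $1/(n+1)<\bar s\le1/n$ and $(n,s)\in C_{k0}$. Since $H(1,x)\le x$, we have for large $k$,
$$z_{k0}(\lambda)\le\lambda_1g_k(2\log k)^{1/2}.$$
The series in (1.7) again diverges.

*The upper bound.* Let $\lambda>\lambda_1>\lambda_2>\sigma\vee\kappa$. Then $g_k>1/\lambda_2$ for all $k$. Convergence of the series in (1.2) at $\lambda_2$ implies, for each $M$,
$$A_M(i)=O\big(\exp(\lambda_2M(2\log i)^{1/2})\big),\quad\text{so that }A_M(i)\le i^{o(1)}.\tag{2.8}$$
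By Lemma 3 it suffices to show that the terms
$$\exp\big(-\Psi(2^j,\lambda_1g_k(2\log i)^{1/2})\big),\qquad0\le j<i,\quad k\ge1,\quad|k-(i-j)|\le1,$$
have a finite sum.

First take the terms with $2^j\le(\log i)^2$. Here $\log i\sim\log k$, and each large $k$ occurs in $O(\log\log k)$ terms. By (2.7), each of these is at most $\exp(-(1+o(1))\lambda_1g_k(2\log k)^{1/2})$. Since $g_k>1/\lambda_2$, their total for a given large $k$ is at most $\exp(-\lambda_2g_k(2\log k)^{1/2})$, which is summable.

For the terms with $2^j>(\log i)^2$, (2.7) gives, for each fixed $\gamma>0$,
$$\Psi\big(2^j,\gamma(2\log i)^{1/2}\big)\ge(\gamma^2+o(1))\log i.\tag{2.9}$$
Take $M=2/\lambda_1$ and fix a large $i$. There are $O(i)$ terms with $g_k>M$, each at most $i^{-3}$. There are at most $3A_M(i+1)$ other terms, each at most $i^{-\lambda_1/\lambda_2}$. By (2.8) the sum over $i$ is finite. This proves (1.3). $\square$

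### Proof of Theorem 2

If $g_k\to\infty$, then each $A_M$ is bounded. If $\kappa<\infty$, then (2.8) applies. This proves the last assertion of the theorem. For the others we may work on the probability space of Fact 2.

*The case in which (1.6) holds.* By Fact 1, wp 1 every subsequence of $\{X_n\}$ has a further subsequence converging pointwise to a member of $F_q$. So all limit points belong to $F_q$.

For the converse, recall that $|f(s)|^2\le s(1-s)\int_0^1(f')^2$ when $f(0)=f(1)=0$. Hence
$$\|f/q\|\le\sigma\Big(\int_0^1(f')^2\Big)^{1/2}.$$
It follows that $F_q$ has a countable dense subset consisting of functions $f/q$ for which $J:=\int_0^1(f')^2<1$ and $f$ vanishes off $(\eta,1-\eta)$ for some $0<\eta<1/2$. The set of limit points is closed, so it suffices to show that each such $f/q$ is a limit point wp 1.

*Step 1: choice of sample sizes.* By (1.6) there are integers $i_r\ge3$ with $i_{r+1}>4i_r$ and $A_r(i_r)\le i_r^{1/r}$. Let $n_1<n_2<\cdots$ be the numbers $2^i$ such that, for some $r$, $i$ is a multiple of $\lceil\log i_r\rceil$ lying in $[i_r/2,i_r)$. Then
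$$n_m/n_{m-1}\to\infty,\qquad\sum_m(\log n_m)^{-J}=\infty,$$
and for every $M$,
$$A_M(i+1)\le i^{o(1)}\qquad\text{as }2^i\to\infty\text{ through }\{n_m\}.\tag{2.10}$$

The processes $B_m=(K(\cdot,n_m)-K(\cdot,n_{m-1}))/(n_m-n_{m-1})^{1/2}$ are independent Brownian bridges. The Cameron–Martin formula and Jensen's inequality give, for $\varepsilon>0$ and large $m$,
$$P\big(\|B_m/(2l_{n_m})^{1/2}+f\|\le\varepsilon\big)\ge e^{-Jl_{n_m}}P\big(\|B_m\|\le\varepsilon(2l_{n_m})^{1/2}\big)\ge\tfrac12(\log n_m)^{-J}.$$
By Facts 1 and 2, $\|K(\cdot,n_{m-1})\|=o((n_ml_{n_m})^{1/2})$ wp 1. The Borel–Cantelli lemma and Fact 2 therefore yield, wp 1,
$$\liminf_{m\to\infty}\|\alpha_{n_m}/(2l_{n_m})^{1/2}+f\|=0.\tag{2.11}$$

*Step 2: conditioning.* Let $\mathcal G$ be the $\sigma$-field that records, for every $m$, which of $(0,\eta]$, $(\eta,1-\eta]$ and $(1-\eta,1)$ contains $U_m$, and in the middle case also the value of $U_m$. The restriction of $\alpha_n$ to $[\eta,1-\eta]$ is $\mathcal G$-measurable. By (2.11), there is a $\mathcal G$-measurable subsequence of $\{n_m\}$ along which
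$$\sup_{\eta\le y\le1-\eta}|\alpha_n(y)/(2l_n)^{1/2}+f(y)|\to0.\tag{2.12}$$
From now on we condition on $\mathcal G$ and let $n=2^i$ run through this subsequence. We show that $\|X_n-f/q\|\to0$ in conditional probability. A further subsequence then converges almost surely, as required.

Divide the successive observations in $(0,\eta]$ by $\eta$. Given $\mathcal G$, this produces an independent uniform sequence. Denote its quantile functions and empirical processes by $V_\nu$ and $\alpha^*_\nu$. Put $\nu=S_n(\eta)$. By (2.12), $\alpha_n(\eta)=o(l_n^{1/2})$ and $\nu\sim\eta n$. For $y\le\eta$,
$$\alpha_n(y)=(y/\eta)\alpha_n(\eta)+(\nu/n)^{1/2}\alpha^*_\nu(y/\eta),$$
and $\|\alpha_\nu^*\|$ is bounded in probability. The same argument applies near 1. With (2.12) and Fact 1, we obtain $\|\beta_n/(2l_n)^{1/2}-f\|\to0$ in probability.

Since $1/q$ is bounded on $\{\bar s\ge\eta/3\}$, by symmetry it remains to prove that
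$$\sup_{1/(n+1)\le s\le\eta/3}|X_n(s)|\to0\quad\text{in probability}.\tag{2.13}$$

*Step 3: the tail.* For $s$ as in (2.13) put $s'=ns/\nu$, which is at most $1/2$ for large $n$. Then $U_n(s)=\eta V_\nu(s')$, so for large $n$,
$$n|U_n(s)-s|\le2\nu|V_\nu(s')-s'|+ns\,|n\eta/\nu-1|.$$
The last term is $s\cdot o((nl_n)^{1/2})$. It is negligible because $s\le\sigma q(s)$.

Next, $t:=t_n(s)=t_\nu(s')$ and $g(s)t^{1/2}\le2n^{1/2}q(s)$. So it suffices to show, for each $\varepsilon>0$, that
$$\pi_n:=P\big(\nu|V_\nu(s')-s'|>\varepsilon g(s)(2t\log i)^{1/2}\text{ for some }s\text{ as in (2.13)}\big)\to0.$$
Let $2^{i'}\le\nu<2^{i'+1}$. If $(n,s)\in C_{ij}$, then $(\nu,s')\in C_{i'j}$. By the first part of Lemma 3, the inequality defining $\pi_n$ then implies
$$\Lambda_{\nu,s'}\big(\nu|V_\nu(s')-s'|\big)>\psi_j:=\min_{|k-(i-j)|\le1}\Psi\big(2^j,\varepsilon g_k(2\log i)^{1/2}\big).$$
Apply Inequality 1 to the new sequence, with its $\varepsilon$ equal to 1 and $z=(\psi_j/2)\wedge i'$. This gives
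$$\pi_n\le Ci'e^{-i'}+C\sum_{j<i'}e^{-\psi_j/2}.$$

The $g_k$ are bounded away from 0. By (2.7), the terms with $2^j\le(\log i)^2$ contribute at most $O(\log\log i)\exp(-c(\log i)^{1/2})$ for some $c>0$. By (2.9) with $M=3/\varepsilon$, the remaining terms contribute at most
$$i\cdot i^{-4}+3A_M(i+1)\,i^{-c}$$
for some $c>0$. In view of (2.10), $\pi_n\to0$. This proves (2.13).

*The case in which (1.6) fails.* There are now $M$ and $0<\delta<1$ such that $A_M(i)\ge i^\delta$ for all large $i$. For large $i$, at least $4i^{\delta/2}$ indices $k\in(i^{\delta/2},i/4]$ then have $g_k\le M$. Choose in each corresponding $I_k$ a point where $g\le M+1$.

At least a quarter of these points lie on the same side of $1/2$ and have indices $k$ of the same parity. Label them $s_1,\dots,s_m$ so that $u_r=\bar s_r$ increases, and put $u_0=0$. Then
$$m\ge i^{\delta/2},\qquad u_r\ge2u_{r-1},\qquad2^{-i/4-1}\le u_1\le u_m\le2^{-i^{\delta/2}}.$$
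Let $W^*(u,v)$ be $W(u,v)$ if the points lie to the left of $1/2$, and $W(1,v)-W(1-u,v)$ otherwise. In either case $W^*$ is a Brownian sheet. Facts 1 and 2 and the law of the iterated logarithm for $W(1,\cdot)$ give, wp 1,
$$n^{1/2}|\beta_n(s_r)|=|W^*(u_r,n)|+o\big((nu_rl_n)^{1/2}\big),\tag{2.14}$$
uniformly in $1\le r\le m$ and $2^i\le n<2^{i+1}$.

For fixed $i$, the processes
$$\Delta_r(v)=\frac{W^*(u_r,2^iv)-W^*(u_{r-1},2^iv)}{(2^i(u_r-u_{r-1}))^{1/2}},\qquad1\le r\le m,$$
are independent standard Wiener processes. With $a=(\delta\log i)^{1/2}/2$, we have for some $c>0$ and all large $i$,
$$P\Big(\min_{1\le v\le2}\Delta_r(v)\ge a\Big)\ge c\,\Phi(-a-1)\ge i^{-\delta/4}.$$
The probability that this event occurs for no $r$ is at most $\exp(-i^{\delta/4})$, which is summable.

Thus wp 1, for all large $i$ and all $n\in[2^i,2^{i+1})$, some $r$ satisfies
$$W^*(u_r,n)-W^*(u_{r-1},n)\ge a(nu_r)^{1/2}/2.$$
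Hence some $r\ge1$ satisfies $|W^*(u_r,n)|\ge a(nu_r)^{1/2}/4$. By (2.14) and $g(s_r)\le M+1$,
$$\liminf_{n\to\infty}\max_r|X_n(s_r)|>0\quad\text{wp 1},$$
while $\max_r\bar s_r\to0$. But each $X_n$ vanishes near 0 and 1, so any uniform limit of a subsequence tends to 0 at both endpoints. No such limit can therefore exist. $\square$

### Proof of Theorem 1, parts (II) and (III)

Let $\sigma_m=1/\inf_{k\ge m}g_k$. Apply part (I) to the weight equal to $q$ on $\{\bar s\le2^{-m}\}$ and to $\infty$ elsewhere. This change does not affect $\kappa$, so wp 1, for every $m$,
$$\limsup_{n\to\infty}\sup_{\bar s\le2^{-m}}|X_n(s)|=\sigma_m\vee\kappa.\tag{2.15}$$

Assume that $\sigma<\infty$ and $g_k\to\infty$, so that $\sigma_m\to0$. On $\{\bar s\le2^{-m}\}$ every member of $F_q$ is bounded by $\sigma_m$. On the complement $1/q$ is bounded, so by Fact 1 the uniform distance there from $X_n$ to $F_q$ tends to 0. The left side of (1.4) thus lies between $\kappa-\sigma_m$ and $(\sigma_m\vee\kappa)+\sigma_m$. Letting $m\to\infty$ proves (II).

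The same two bounds on $F_q$ and $1/q$, together with the compactness of $F$, show that $F_q$ is compact. Under (1.5), relative compactness of $\{X_n\}$ now follows from (II), and Theorem 2 identifies the limit set.

Conversely, suppose that $\{X_n\}$ is relatively compact in $B$ at a sample point where (1.3) and (2.15) hold. Boundedness gives $\sigma<\infty$. Since each $X_n$ vanishes near the endpoints, total boundedness gives
$$\lim_{m\to\infty}\sup_n\sup_{\bar s\le2^{-m}}|X_n(s)|=0.$$
By (2.15), $\kappa=0$ and $\sigma_m\to0$. Hence (1.5) holds. $\square$

### Proof of Corollary 1

In Theorem 3 take $w_n(s)=b_n(s(1-s))^{1/2}$ if $n\in\mathcal N$ and $\bar s\ge1/(n+1)$, and $w_n(s)=\infty$ otherwise. Let $i_1<i_2<\cdots$ index the dyadic blocks that meet $\mathcal N$. On the $m$th of these blocks,
$$b_n\sim c_m:=(2\log i_m)^{1/2}\vee\log m,$$
and $c_m\le\log i_m$ for large $m$.

Let $\lambda>\lambda_1>1$ and let $m$ be large. By Lemma 3 and (2.7), the cells $C_{i_mj}$ with $2^j\le(\log i_m)^3$ together contribute at most $e^{-\lambda_1c_m}\le m^{-\lambda_1}$ to the series in (1.7). The other cells with $i=i_m$ contribute at most
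$$i_me^{-\lambda_1c_m^2/2}\le e^{-(\lambda_1-1)(\log m)^2/2}.$$
So the series converges.

Let $\lambda<1$. Choose $n\in\mathcal N$ in the $m$th block, and take $s=2^j/n$ for $0\le j<i_m$. For large $m$, Lemma 1(i) gives $z_{i_m0}(\lambda)\le c_m$ and $z_{i_mj}(\lambda)\le c_m^2/2$. The cells with $i=i_m$ therefore contribute at least
$$e^{-c_m}\vee\big(i_me^{-c_m^2/2}\big)\ge1/m,$$
and the series diverges. $\square$
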